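# Limit Processes of Robbins Monro Algorithms with Projection on an Arbitrary Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the normalised iterates of a convergent Robbins Monro algorithm projected on an arbitrary closed convex set, wherever the solution lies. The samples are independent and mean square continuous at the solution, the Jacobian there is positive definite, and the steps have order $n^{-\alpha}$ with $1/2<\alpha<1$. We prove that the interpolated processes are tight, and that every subsequential limit is the stationary solution of a stochastic differential equation on a subspace, with a deterministic maximal monotone drift. Conversely, these limits are dense among such diffusions. Every one of them with a full-dimensional domain in $\mathbb R^\ell$ is approximated by limits of an algorithm projected on one fixed convex body of $\mathbb R^{3\ell+4}$, provided one scalar noise is strong enough. This holds even for gradient algorithms, whose limits can therefore rotate.

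**Key words:** stochastic approximation, projection, functional limit theorem, maximal monotone operator, averaging.

## 1 Introduction

When the target of a projected stochastic algorithm is interior to the constraint set, the projections eventually stop and the usual central limit theorem holds (see [Kushner and Yin, 2003] and [Lelong, 2005]). On the boundary, the known results rely on some structure of the set. Stationary reflected diffusions are obtained in [Buche and Kushner, 2002] for sets given by finitely many constraints. Asymptotic normality of averaged algorithms is proved in [Duchi and Ruan, 2021] and [Davis et al., 2024] in the presence of a smooth active manifold. Constant step algorithms with a directionally differentiable mean field are studied in [Zhang and Xie, 2026]. For empirical solutions, the limit can be read from the second order geometry of the problem (see [King and Rockafellar, 1993] and [Brunel, 2025]).

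This paper asks which limits are possible when the set is only closed and convex. We work with independent samples, a positive definite Jacobian and steps decreasing more slowly than $1/n$.

Theorem 1 shows that every limit is a *monotone diffusion*, that is, an Ornstein Uhlenbeck process on a subspace with an additional maximal monotone drift. The difficulty is that the rescaled problem may collapse in some directions. The iterates move infinitely fast in these directions and exert a mean force on the other coordinates, as a diffusion does in a narrow tube ([Zwanzig, 1992]). This force is not determined by the limiting geometry. We construct it from the mean flow of the algorithm, and we bound its deviation from the geometric drift by half the variance of the noise in the collapsed directions.

Theorems 2 and 3 go in the opposite direction. A single convex body produces, along subsequences, the gradient drift of every finite convex potential minimised at the origin. It is an analogue of the universal laws of [Doeblin, 1940]. With additional collapsed directions and a strong enough noise in one of them, every monotone drift is approximated, including drifts that derive from no potential. To our knowledge, neither the description of the limits nor its converse was known.

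Two tools are borrowed from monotone operator theory. We recover a generator from difference quotients of contractions as in [Brézis and Pazy, 1970]. We also write a monotone operator in terms of a convex function and a skew map, following [Fitzpatrick, 1988] and [Ghoussoub, 2008]. The last part shows that the results apply to Chen's algorithm.

## 2 Robbins Monro algorithms with projection on an arbitrary convex set

### 2.1 Presentation

Let $H\subset\mathbb R^d$ be a nonempty closed convex set and $\Pi$ the Euclidean projection on $H$. Let $(Z_n)_{n\in\mathbb Z}$ be independent copies of a random variable $Z$. We put $\mathcal F_n=\sigma(Z_k,k\le n)$ and $u(\theta)=\mathbb E\,U(\theta,Z)$, and consider

$$\theta_{n+1}=\Pi\big(\theta_n-\gamma_{n+1}U(\theta_n,Z_{n+1})\big),\qquad \gamma_n=\frac{\gamma}{(n+1)^\alpha},\quad \gamma>0,\quad \frac12<\alpha<1. \tag{1}$$

For a solution $\theta^*$ we write $u^*=u(\theta^*)$ and

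$$\Delta_n=\frac{\theta_n-\theta^*}{\sqrt{\gamma_n}},\qquad \Delta_n(t)=\Delta_{n+\lfloor t/\gamma_n\rfloor}.$$

Processes converge in law in the Skorokhod space over $[0,\infty)$.

Let us define the limit processes. Let $L$ be a subspace of $\mathbb R^d$ and $P$ the orthogonal projection on $L$. Let $B$ be a maximal monotone operator on $L$ whose domain has nonempty interior in $L$, and $W$ a Brownian motion with covariance $\Sigma$. A solution of

$$dX+B(X)\,dt\ni -PAX\,dt+P\,dW \tag{2}$$

is a continuous adapted process with values in $\overline{\operatorname{dom}B}$ such that

$$K(t)=X(0)-X(t)-\int_0^tPAX(s)\,ds+PW(t)$$

has locally finite variation, and $\langle X-x,\,dK-b\,dt\rangle$ is a nonnegative measure whenever $b\in B(x)$. If the symmetric part of $A$ is positive definite, (2) has a stationary solution, unique in law (Appendix A). We call it the *monotone diffusion* with operator $B$.

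The geometry at scale $\sqrt h$ is described by

$$g_h(x)=\frac{\langle u^*,x\rangle}{\sqrt h}\ \text{ if }\theta^*+\sqrt h\,x\in H,\qquad g_h(x)=+\infty\ \text{ otherwise}. \tag{3}$$

Recall that $g_h$ *epi-converges* to $g$ if $\liminf g_h(x_h)\ge g(x)$ whenever $x_h\to x$, and if every $a$ is the limit of points $a_h$ such that $g_h(a_h)\to g(a)$. Every sequence of functions has an epi-convergent subsequence ([Rockafellar and Wets, 1998], Theorem 7.6).

### 2.2 A limit theorem

**Theorem 1.** *We make the following hypotheses.*

**(H1.1)** *$\theta^*\in H$ and $\langle u^*,\theta-\theta^*\rangle\ge0$ for all $\theta\in H$. The sequence $(\theta_n)$ is adapted and $H$-valued. Almost surely, it converges to $\theta^*$ and satisfies (1) for all large $n$.*

**(H1.2)** *$u(\theta)=u^*+A(\theta-\theta^*)+o(|\theta-\theta^*|)$ on $H$, and $\langle Ax,x\rangle\ge\mu|x|^2$ for some $\mu>0$.*

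**(H1.3)** *$U(\theta^*,Z)$ is square integrable with covariance $\Sigma$, and $U(\theta,Z)\to U(\theta^*,Z)$ in $L^2$ as $\theta\to\theta^*$ in $H$.*

*Then every subsequence has a further subsequence along which $g_{\gamma_n}$ epi-converges to a convex function $g$ and $\Delta_n(\cdot)$ converges in law to a monotone diffusion (2).*

*The space $L$ is the linear span of $\operatorname{dom}g$. The operator $B$ is deterministic and can be chosen independently of $A$. It satisfies $\overline{\operatorname{dom}B}=\overline{\operatorname{dom}g}$ and*

$$g(a)\ \ge\ g(x)+\langle b,a-x\rangle-c\quad\text{for all } a\in L,\ b\in B(x),\qquad\text{where } c=\tfrac12\operatorname{tr}\big((I-P)\Sigma\big). \tag{4}$$

**Corollary 1.** *Assume moreover that $g_h$ epi-converges to $g$ as $h\to0$. If the range of $\Sigma$ lies in $L$, or if $g$ is the indicator function of $L$, the whole sequence $\Delta_n(\cdot)$ converges in law, and $B$ is the subdifferential of the restriction of $g$ to $L$.*

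*Proof.* In the first case $c=0$, so $B\subset\partial g$, and equality follows from maximality. In the second case (4) forces $b=0$. □

*Remark 1.* If $u^*=0$ and $H$ has nonempty interior, $g$ is the indicator function of the tangent cone at $\theta^*$. The limit is then the Ornstein Uhlenbeck process normally reflected in that cone. For an interior $\theta^*$, this is the classical central limit theorem.

We prove Theorem 1 in four parts. We first freeze the step, then prove tightness, then construct $B$, and finally identify the limit.

#### 2.2.1 Chains with a constant step

The functions $g_h$ are convex and lower semicontinuous, with $g_h\ge0=g_h(0)$. The proximal map of $hg_h$ is the nonexpansive map

$$J_h(x)=h^{-1/2}\big(\Pi(\theta^*+\sqrt h\,x-hu^*)-\theta^*\big).$$

Put $\xi_k=u^*-U(\theta^*,Z_k)$. For $M=A$ or $M=0$, consider

$$x_{k+1}=J_h\big(x_k-hMx_k+\sqrt h\,\xi_{k+1}\big). \tag{5}$$

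Then $x_{k+1}+hy_{k+1}=x_k-hMx_k+\sqrt h\,\xi_{k+1}$ with $y_{k+1}\in\partial g_h(x_{k+1})$. Hence, for every $a$,

$$|x_{k+1}-a|^2+2h\langle y_{k+1},x_{k+1}-a\rangle\le|x_k-a-hMx_k+\sqrt h\,\xi_{k+1}|^2, \tag{6}$$

$$\langle y_k,x_k-a\rangle\ge g_h(x_k)-g_h(a). \tag{7}$$

For small $h$ we have $\|I-hA\|^2\le1-\mu h$. So (5) with $M=A$ has a unique stationary solution $(x^h_k)_{k\in\mathbb Z}$, which is adapted and square integrable. Taking expectations in (6) and (7), first with $a=0$ and then with $a=x^h_j$, gives

$$\mathbb E|x^h_k|^2\le C,\qquad \mathbb E\,g_h(x^h_k)\le C,\qquad \mathbb E|x^h_k-x^h_j|^2\le Ch|k-j|, \tag{8}$$

where $C$ depends only on $A$ and $\Sigma$. The next lemma is proved in Appendix B.

**Lemma 1.** *For every $T$, $\max_{0\le k\le T/\gamma_n}|\Delta_{n+k}-x^{\gamma_n}_{n+k}|\to0$ in probability.*

It is therefore enough to study the stationary chain along a sequence $h\to0$ for which $g_h$ epi-converges. The limit $g$ is convex and lower semicontinuous, with $g\ge0=g(0)$. Let $D=\operatorname{dom}g$. For $a\in D$, we denote by $a_h$ points such that $a_h\to a$ and $g_h(a_h)\to g(a)$.

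For any chain (5) we write $x(t)=x_{\lfloor t/h\rfloor}$ and $W_h(t)=\sqrt h\sum_{1\le k\le t/h}\xi_k$. We also put

$$K_h(t)=h\sum_{1\le k\le t/h}y_k=x(0)-x(t)-h\sum_{0\le k<\lfloor t/h\rfloor}Mx_k+W_h(t).$$

#### 2.2.2 Tightness

Consider the stationary chain. By (8) and epi-convergence, $\operatorname{dist}(x(t),D)\to0$ in probability for each $t$. For $a\in D$ and $s\le t$, (6) and (7) give

$$|x(t)-a_h|^2\le|x(s)-a_h|^2+N^a(t)-N^a(s),$$

where, with $v_k=-hAx_k+\sqrt h\,\xi_{k+1}$,

$$N^a(t)=\sum_{0\le k<\lfloor t/h\rfloor}\big(2hg_h(a_h)+2\langle x_k-a_h,v_k\rangle+|v_k|^2\big).$$

Taking $a_h=0$, Doob's inequality and (8) show that $\sup_{t\le T}|x(t)|$ is bounded in probability. It follows that each $N^a$ is tight with continuous limits. Indeed, the bracket of its martingale part grows at a rate at most $C\sup_{t\le T}|x(t)-a_h|^2$, its largest jump tends to $0$ in probability, and $h\sum|\xi_k|^2$ obeys the law of large numbers.

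Fix $\varepsilon\in(0,1)$ and $R$, and choose a finite $\varepsilon$-net $(a^i)$ of $D\cap\{|a|\le R+1\}$. Then choose $\delta$ so that, for small $h$ and with probability at least $1-\varepsilon$, no $N^{a^i}$ increases by more than $\varepsilon^2$ on a subinterval of $[0,T]$ of length at most $\delta$.

On the event $\sup_{t\le T}|x(t)|\le R$, up to a vanishing probability, each of the finitely many points $x(j\delta)$ is within $2\varepsilon$ of some $a^i_h$. The chain then stays within $3\varepsilon$ of that point until time $(j+1)\delta$. This proves that $x(\cdot)$ is tight with continuous limits.

Let $(X,W)$ be a limit in law of $(x,W_h)$. The process $X$ is stationary with values in $\overline D\subset L$. The process $W$ is a Brownian motion with covariance $\Sigma$ in the filtration of $(X,W)$. The corresponding limit of $PK_h$ is the process $K$ of Section 2.1.

We now bound the variation of $K$. The estimate below also holds for the chain with $M=0$ started from a fixed point. Choose $a^0\in D$, an orthonormal basis $(e_i)$ of $L$ and $\rho>0$ such that all the points $a^0\pm\rho e_i$ lie in $D$. Let $C_0$ exceed the values of $g$ at these points and at $a^0$. By (7), for small $h$, the process

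$$\mathcal E(t)=h\sum_{1\le k\le t/h}\big(\langle y_k,x_k-a^0_h\rangle+C_0\big)$$

is nondecreasing, and $\langle K_h(s),a_h-a_h^0\rangle\le\mathcal E(s)$ for $a=a^0\pm\rho e_i$. Moreover $K_h(s)$ is bounded in $L^2$, and $a_h-a_h^0\to\pm\rho e_i$. Bounding $\mathbb E\,\mathcal E(t)$ by (6), we obtain, as $h\to0$,

$$\sup_{s\le t}\mathbb E|PK_h(s)|\le C_1\big(\mathbb E|x(0)-a^0|^2-\mathbb E|x(t)-a^0|^2\big)+C_2\,t+o(1). \tag{9}$$

For the stationary chain the first term vanishes. Thus $\mathbb E|K(t)-K(s)|\le C_2|t-s|$, and $K$ has integrable variation on bounded intervals.

#### 2.2.3 Construction of the operator

Let $\Phi_h(t,x)$ be the chain (5) with $M=0$ started from $x$. It is nonexpansive in $x$. By (6) and (7), for $a\in D$ and $t\le1$,

$$\mathbb E|\Phi_h(t,x)-a|^2+2h\sum_{1\le k\le t/h}\mathbb E\,g_h(\Phi_h(kh,x))\le|x-a|^2+t\big(2g(a)+\operatorname{tr}\Sigma\big)+o(1). \tag{10}$$

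After a diagonal extraction, for each $\delta=2^{-j}$ the maps $x\mapsto P\,\mathbb E\Phi_h(\delta,x)$ converge locally uniformly to a nonexpansive map $T_\delta:L\to L$. The map

$$B_\delta=(I-T_\delta)/\delta$$

is continuous and monotone, hence maximal monotone.

Inequality (10) with $a=0$ gives $\langle B_\delta x,x\rangle\ge-\frac12\operatorname{tr}\Sigma$, so the points $(I+B_\delta)^{-1}(0)$ are bounded. The firmly nonexpansive maps $(I+B_\delta)^{-1}$ therefore converge along a sequence $\delta\to0$, which we now fix. By Minty's theorem, their limit is $(I+B)^{-1}$ for a maximal monotone operator $B$ on $L$. The matrix $A$ plays no part in this construction.

From now on, limits are taken first in $h$ and then in $\delta$. Fix $x$ and $b\in B(x)$. Put $x_\delta=(I+B_\delta)^{-1}(x+b)$ and $b_\delta=B_\delta x_\delta$, so that $x_\delta\to x$ and $b_\delta\to b$. Write $\Phi(s)=\Phi_h(s,x_\delta)$, and let $V$ be the trace of the covariance of $P\Phi(\delta)$. Since $T_\delta x_\delta=x_\delta-\delta b_\delta$, we have for $a\in L$

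$$\mathbb E|\Phi(\delta)-a|^2\ge|x_\delta-a|^2-2\delta\langle b,x-a\rangle+V+o(\delta). \tag{11}$$

We insert (11) with $a=a^0$ in (9) and get

$$\sup_{s\le\delta}\mathbb E|P\Phi(s)-x_\delta-PW_h(s)|=O(\delta). \tag{12}$$

So $\delta^{-1/2}P(\Phi(\delta)-\mathbb E\Phi(\delta))$ converges in law to $\mathcal N(0,P\Sigma P)$. Fatou's lemma gives $V\ge\delta\operatorname{tr}(P\Sigma)+o(\delta)$.

Let $m_{h,\delta}$ be the average of $\mathbb E\Phi(kh)$ over $1\le k\le\delta/h$. These points are bounded. Jensen's inequality, (10) and (11) yield, for $a\in D$,

$$g_h(m_{h,\delta})\le g(a)+\langle b,x-a\rangle+c+o(1).$$

Let $m_\delta$ be a cluster point of $m_{h,\delta}$ as $h\to0$. Then $g(m_\delta)$ satisfies the same bound. In particular $m_\delta\in L$, so (12) shows that $m_\delta\to x$. The lower semicontinuity of $g$ proves (4), and hence $\operatorname{dom}B\subset D$.

Conversely, let $a\in D$. Applying (4) to $x=(I+\lambda B)^{-1}a$ and $b=(a-x)/\lambda$ gives $|a-x|^2\le\lambda(g(a)+c)$. Thus $\overline{\operatorname{dom}B}=\overline D$. The domain of a maximal monotone operator contains the relative interior of its closure ([Rockafellar and Wets, 1998], Theorem 12.41). So $\operatorname{dom}B$ has nonempty interior in $L$.

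#### 2.2.4 Identification of the limit

We keep $x,b,x_\delta,b_\delta$ as above, and $x(\cdot)$ is again the stationary chain. At time $t$, we start a chain $\Phi$ with $M=0$ from $x_\delta$, driven by the same noise. Since $J_h$ is nonexpansive,

$$|x_{k+1}-\Phi_{k+1}|^2\le|x_k-\Phi_k|^2-2h\langle x_k-\Phi_k,Ax_k\rangle+h^2|Ax_k|^2.$$

We sum over a time $\delta$ and use $|v'|^2\ge|v|^2+2\langle v,v'-v\rangle$ with $v=x(t)-x_\delta$ and $v'=x(t+\delta)-\Phi(\delta)$. Up to terms tending to $0$ in $L^1$ with $h$, this gives

$$\begin{aligned}&\Big\langle x(t)-x_\delta,\ x(t+\delta)-x(t)+\int_t^{t+\delta}Ax(s)\,ds-\big(\Phi(\delta)-x_\delta\big)\Big\rangle\\&\qquad\le\int_0^\delta\big(|x(t+s)-x(t)|+|\Phi(s)-x_\delta|\big)\,|Ax(t+s)|\,ds.\end{aligned} \tag{13}$$

The right-hand side has expectation $o(\delta)$, uniformly in $t$. This follows from (8), and from (10) with $a=x\in D$.

Let $t_1<t_2$ be dyadic and $t\ge t_1$. Let $\Xi\ge0$ be a bounded continuous function of finitely many values of the chain and of $W_h$ up to time $t_1$. Let $\psi\ge0$ be continuous with compact support. We multiply (13) by $\Xi\,\psi(x(t))$, take expectations and let $h\to0$.

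The variable $\Phi(\delta)$ is independent of the past at time $t$, and $X(t)-x_\delta\in L$. So $\Phi(\delta)-x_\delta$ may be replaced by $-\delta b_\delta$ in the limit. The increment of $W$ contributes nothing. We obtain

$$\mathbb E\big[\Xi\,\psi(X(t))\,\langle X(t)-x_\delta,\ K(t+\delta)-K(t)-\delta b_\delta\rangle\big]\ge o(\delta).$$

We sum over the multiples $t$ of $\delta$ in $[t_1,t_2)$ and let $\delta\to0$. As $K$ has integrable variation, dominated convergence gives $\mathbb E[\Xi\,(I(t_2)-I(t_1))]\ge0$, where

$$I(t)=\int_0^t\psi(X)\,\langle X-x,\,dK-b\,ds\rangle.$$

So $I$ is a continuous submartingale of finite variation. By uniqueness of the Doob–Meyer decomposition, it is nondecreasing. Let $\psi$ increase to $1$, and let $(x,b)$ run through a countable dense subset of the graph of $B$. We conclude that $X$ solves (2). The stationary solution is unique in law, so Theorem 1 is proved. □

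*Remark 2.* By (8), every limit satisfies $\mathbb E|X(t)|^2\le C$ and $\mathbb E|X(t)-X(s)|^2\le C|t-s|$, with $C$ depending only on $A$ and $\Sigma$. For a given algorithm the set of limit laws is compact, since it is the cluster set of a relatively compact sequence.

## 3 Which monotone diffusions are limits

We now consider very simple algorithms. Write $\theta=(\theta',\theta'')\in\mathbb R^m\times\mathbb R$ and take

$$U(\theta,Z)=(\mathbf A\theta'-Z,\ \theta''+1). \tag{14}$$

Here $Z$ is a centred Gaussian vector of $\mathbb R^m$, possibly degenerate, and $\mathbf A$ has a positive definite symmetric part. The set $H$ will be compact, contain $0$ and lie in $\{\theta''\ge0\}$. The hypotheses of Theorem 1 then hold with $\theta^*=0$, by Proposition 1 of Section 4. When $\mathbf A=I$, this is the projected stochastic gradient algorithm for $\frac12|\theta'|^2+\frac12(\theta''+1)^2$.

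### 3.1 Gradient drifts

**Theorem 2.** *For every $m\ge1$ there is a compact convex set $H_m\subset\mathbb R^{m+1}$, with nonempty interior, which has the following property. Take any algorithm (1), (14) on $H_m$, and any convex function $G:\mathbb R^m\to[0,\infty)$ with $G(0)=0$. Then, along a subsequence, $\Delta_n(\cdot)$ converges in law to the monotone diffusion on $\mathbb R^m\times\{0\}$ with operator $\partial G$.*

*Proof.* Consider the maxima of $0$ and of finitely many affine functions that have rational coefficients and are negative at the origin. We list them as $(G_j)$, each one infinitely often. Every admissible $G$ is a locally uniform limit of a subsequence of $(G_j)$.

The function $G_j$ has a Lipschitz constant $l_j$ and vanishes on a ball of radius $r_j$ about $0$. Choose $\lambda_j>0$ inductively so that $j\lambda_j\le r_i\lambda_i$ and $l_j\lambda_j\le2^{-j}\lambda_i$ for all $i<j$. Then

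$$\varphi(x)=\sum_j\lambda_j^2\,G_j(x/\lambda_j)$$

is finite and convex. For $|x|\le j$, the terms of $\varphi(\lambda_jx)$ with index smaller than $j$ vanish. Therefore

$$0\le\lambda_j^{-2}\varphi(\lambda_jx)-G_j(x)\le2^{-j}|x|\qquad(|x|\le j).$$

Put $H_m=\{|\theta'|\le1,\ \varphi(\theta')\le\theta''\le1\}$. Since $\gamma_{n+1}/\gamma_n\to1$, there is a subsequence along which $\gamma_n^{-1}\varphi(\sqrt{\gamma_n}\,\cdot)\to G$ locally uniformly. Along it, $g_{\gamma_n}$ epi-converges to the function equal to $G$ on $\mathbb R^m\times\{0\}$ and to $+\infty$ elsewhere. The noise lies in this subspace. So $c=0$ in Theorem 1, and $B=\partial G$. □

### 3.2 Arbitrary monotone drifts

Fix an $\ell\times\ell$ matrix $A$ with $\langle Ax,x\rangle\ge\mu|x|^2$, $\mu>0$, and an $\ell\times\ell$ covariance matrix $\Sigma$. In (14) we take $m=3\ell+3$ and

$$\mathbf A=\operatorname{diag}(A,I),\qquad Z=(Z',0,0,\kappa Z''\mathbf 1)\in(\mathbb R^\ell)^3\times\mathbb R^3. \tag{15}$$

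Here $\mathbf 1=(1,1,1)$, and $Z'\sim\mathcal N(0,\Sigma)$ and $Z''\sim\mathcal N(0,1)$ are independent.

**Theorem 3.** *Let $B$ be a maximal monotone operator on $\mathbb R^\ell$ whose domain has nonempty interior, and let $X$ be the monotone diffusion defined by $(B,A,\Sigma)$. For every $\varepsilon>0$ there is $\kappa_0$ such that the following holds for $\kappa\ge\kappa_0$.*

*For the algorithm (1), (14), (15) on $H_{3\ell+3}$, some subsequential limit $Y$ of $\Delta_n(\cdot)$ takes its values in $\mathbb R^\ell\times\{0\}$ and can be coupled with $X$ so that*

$$\mathbb E\big(|Y(t)-X(t)|\wedge1\big)\le\varepsilon\qquad\text{for all }t\ge0.$$

*Remark 3.* Take $\ell=2$ and $A=\Sigma=I$, and let $B$ be the rotation by a right angle. The matrix $\mathbb E[X(1)X(0)^\top]=\frac12e^{-(I+B)}$ is not symmetric. So $X$ is not reversible, and neither is $Y$ for small $\varepsilon$. Yet $u$ is a gradient, and the noise is isotropic in the plane where $Y$ lives.

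*Remark 4.* Not every operator occurs exactly. Summing (4) around a triangle gives $\sum_i\langle b_i,x_{i+1}-x_i\rangle\le3c$, which the rotation violates on large triangles. Nor can $\kappa$ be fixed in advance, because of the moment bound of Remark 2.

The idea of the proof is as follows. A fast Gaussian variable $w$ winds around the origin on average. It drags a noiseless variable $y$, and the reaction to this dragging couples $x$ and an auxiliary variable $p$ in a skew way. Together with the Fitzpatrick function, this coupling turns the force on $x$ into $B(x)$.

*Proof.* By Appendix A, we may replace $B$ by a Yosida approximation, mollify it, and add a small multiple of the identity. So we assume that $B$ is $C^2$ and strongly monotone, with bounded first and second derivatives. Then $X$ has moments of all orders. Below, $C$ depends only on $(B,A,\Sigma)$.

*The Fitzpatrick function.* Put $q=B(0)$, $B_0=(B-q)/2$ and

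$$F(x,p)=\sup_{x'}\big(\langle p,x'\rangle+\langle B_0(x'),x-x'\rangle\big).$$

This function is convex, and it is finite by strong monotonicity. It satisfies $F\ge0=F(0,0)$. At the point $(x,B_0(x))$, monotonicity shows that the supremum is attained at $x'=x$. Hence

$$(B_0(x),x)\in\partial F(x,B_0(x)). \tag{16}$$

*The winding signal.* Let $\delta\in(0,1)$, $\eta=\delta^3$ and $\Lambda=\operatorname{diag}(1,2,3)$. Let $\beta$ be a real Brownian motion, independent of the motion $W$ which drives $X$. Let $\omega$ be the stationary solution of

$$\eta\,d\omega=-\Lambda\omega\,dt+\sqrt\eta\,\mathbf 1\,d\beta.$$

Then $\mathbb E\,\omega_i\omega_j=1/(i+j)$. The linear forms

$$a_1(w)=w_1-w_2,\qquad a_2(w)=60(w_3-w_2)$$

vanish at $\mathbf 1$. Writing $a_i=a_i(\omega)$ and $\dot a_i=a_i(-\Lambda\omega)$, we therefore have $\eta\,da_i=\dot a_i\,dt$. A direct computation gives

$$\mathbb E\,a_1\dot a_2=60\Big(\frac23-\frac34-\frac12+\frac35\Big)=1.$$

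Stationarity then gives $\mathbb E\,a_2\dot a_1=-1$ and $\mathbb E\,a_1\dot a_1=\mathbb E\,a_2\dot a_2=0$.

*The potential.* Let $\nu\in(0,1)$ and $\kappa\ge170\,\nu^{-3/2}$. On $(\mathbb R^\ell)^3\times\mathbb R^3$ we define

$$\begin{aligned}\mathcal G(x,p,y,w)={}&F(x,p)+\frac1\nu\big|y-a_1(w)x-a_2(w)(p+q)\big|\\&+\frac\nu2\big(|x|^2+|p|^2+|y|^2\big)+\frac{\kappa^2}2\langle\Lambda w,w\rangle.\end{aligned}$$

Clearly $\mathcal G\ge0=\mathcal G(0)$. The second term is the maximum over $|s|\le1/\nu$ of the quadratic polynomials $\langle s,y-a_1(w)x-a_2(w)(p+q)\rangle$. Their quadratic parts are bounded in absolute value by

$$\frac{85}\nu\,|w|\,|(x,p)|\le\frac\nu4|(x,p)|^2+\frac{\kappa^2}4|w|^2.$$

Consequently,

$$\mathcal G-\frac\nu4\big(|x|^2+|p|^2+|y|^2\big)-\frac{\kappa^2}4|w|^2\quad\text{is convex}. \tag{17}$$

Let $\mathsf D=\operatorname{diag}(I,\delta I,\eta I,\eta\kappa^2I)$ and $G(z)=\mathcal G(\mathsf D^{-1/2}z)$. Let $Y^\delta$ be the monotone diffusion with operator $\partial G$ and matrix $\mathbf A$, driven by $\mathbf W=(W,0,0,\kappa\beta\mathbf 1)$. By Theorem 2, its law is a limit law of the algorithm.

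As in Appendix A, we take $Y^\delta$, $X$ and $\omega$ jointly stationary. Since $\partial G$ is everywhere defined and locally bounded, the finite variation term is absolutely continuous. Thus $S=(x,p,y,w)=\mathsf D^{-1/2}Y^\delta$ satisfies

$$\mathsf D\,dS=-(\mathsf D\mathbf AS+\zeta)\,dt+\mathsf D^{1/2}d\mathbf W,\qquad\zeta\in\partial\mathcal G(S). \tag{18}$$

*An approximate solution.* Put

$$\pi=B_0(X),\qquad \tilde y=a_1X+a_2(\pi+q),\qquad v=\dot a_1X+\dot a_2(\pi+q),$$

and $\tilde S=(X,\pi,\tilde y,\omega)$. Let $s$ be the projection of $-v$ on the ball of radius $1/\nu$. Then $|s|\le|v|$ and $|s+v|\le\nu|v|^2$.

At $\tilde S$, every vector of that ball attains the maximum which defines the second term of $\mathcal G$. With (16), this shows that $\partial\mathcal G(\tilde S)$ contains the vector $\tilde\zeta$ with components

$$\pi-a_1s+\nu X,\qquad X-a_2s+\nu\pi,\qquad s+\nu\tilde y,\qquad \kappa^2\Lambda\omega-\langle s,X\rangle\nabla a_1-\langle s,\pi+q\rangle\nabla a_2.$$

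Since $B(X)=2\pi+q$, Itô's formula gives

$$\mathsf D\,d\tilde S=-(\mathsf D\mathbf A\tilde S+\tilde\zeta)\,dt+\mathsf D^{1/2}d\mathbf W+(f+r)\,dt+\mathsf D^{1/2}dN. \tag{19}$$

The martingale $N$ comes from $d\pi$ and $d\tilde y$, and its quadratic variation has mean rate at most $C\delta$. The nonzero components of $f$ are

$$f_x=a_1\dot a_1X+(a_1\dot a_2-1)(\pi+q),\qquad f_p=(1+a_2\dot a_1)X+a_2\dot a_2(\pi+q).$$

The remainder is

$$\begin{aligned}r_x&=-a_1(s+v)+\nu X,& r_p&=-a_2(s+v)+\nu\pi+O(\delta),\\ r_y&=s+v+\nu\tilde y+O(\eta),& r_w&=\eta\kappa^2\omega-\langle s,X\rangle\nabla a_1-\langle s,\pi+q\rangle\nabla a_2,\end{aligned}$$

where the $O$ terms are bounded in $L^2$. Thus

$$\mathbb E|(r_x,r_p,r_y)|^2\le C(\nu^2+\delta^2),\qquad \mathbb E|r_w|^2\le C(1+\eta^2\kappa^4).$$

*Comparison.* We apply Itô's formula to $|\mathsf D^{1/2}(S-\tilde S)|^2$, whose expectation is constant in time. We use (17), (18) and (19), and bound the terms containing $r$ by Young's inequality. As $\delta\to0$ with $\nu$ and $\kappa$ fixed, we obtain

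$$\begin{aligned}&\mu\,\mathbb E|x-X|^2+\frac\nu4\,\mathbb E\big(|p-\pi|^2+|y-\tilde y|^2\big)+\frac{\kappa^2}4\,\mathbb E|w-\omega|^2\\&\qquad\le C(\nu+\kappa^{-2})+\big|\mathbb E\langle S-\tilde S,f\rangle\big|+o(1).\end{aligned} \tag{20}$$

It remains to treat the term containing $f$. Put $E=(x-X,p-\pi)$ and $V=(X,\pi+q)$. Then $\langle S-\tilde S,f\rangle=\langle E,Q(\omega)V\rangle$, where the entries of $Q$ are quadratic polynomials. They have mean zero by the choice of $a_1$ and $a_2$. Hence

$$\big\|\mathbb E[Q(\omega(t))\mid W(t'),\beta(t'),\ t'\le0]\big\|_4\le Ce^{-t/\eta}.$$

Remark 2 applies to $Y^\delta$. For $t\le1$ it gives

$$\|E(0)\|_2\le C_\kappa\delta^{-1/2},\qquad \|E(t)-E(0)\|_2\le C_\kappa\sqrt{t/\delta}.$$

We also have $\|V(t)-V(0)\|_4\le C\sqrt t$. We evaluate the expectation at time $t=\delta^2$, and replace $E(t),V(t)$ by $E(0),V(0)$. Hölder's inequality gives

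$$\big|\mathbb E\langle S-\tilde S,f\rangle\big|\le C_\kappa\big(\delta^{1/2}+\delta^{-1/2}e^{-1/\delta}\big)\longrightarrow0.$$

By (20), the variables $p$, $y$ and $w$ stay bounded in $L^2$ as $\delta\to0$. So the last $2\ell+3$ coordinates of $Y^\delta=\mathsf D^{1/2}S$ tend to $0$. The set of limit laws of the algorithm is compact. Along a sequence $\delta\to0$, the pair $(Y^\delta,X)$ therefore converges in law to a pair $(Y,X)$, in which $Y$ is again a limit of the algorithm.

The process $Y$ takes its values in $\mathbb R^\ell\times\{0\}$. Since $\kappa^{-2}\le\nu$, (20) gives $\mathbb E|Y(t)-X(t)|^2\le C\nu$ for all $t$. We conclude by choosing $\nu$ small and $\kappa_0=170\,\nu^{-3/2}$. □

## 4 Chen's projection

Hypothesis (H1.1) allows finitely many exceptional steps, so it covers the random truncations of [Chen and Zhu, 1986]. Let $(\mathcal K_j)$ be increasing compact sets whose interiors cover $\mathbb R^d$, and fix $\theta_0\in H\cap\mathcal K_0$. Let $\hat\theta_{n+1}$ be the right-hand side of (1), and $\sigma(n)$ the number of truncations up to step $n$.

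We put $\theta_{n+1}=\hat\theta_{n+1}$ if this point lies in $\mathcal K_{\sigma(n)}$. Otherwise we restart from $\theta_{n+1}=\theta_0$. If $H\subset\mathcal K_0$, this is algorithm (1). The convergence argument is the usual one, and we include it because of the projection.

**Proposition 1.** *Assume that $u$ is continuous on $H$, that $\theta^*\in H$, and that $\langle u(\theta),\theta-\theta^*\rangle>0$ on $H\setminus\{\theta^*\}$. Assume also that $\mathbb E|U(\theta,Z)|^2$ is bounded on bounded subsets of $H$. Then (H1.1) holds. Under (H1.2) and (H1.3), Theorem 1 thus applies without any growth condition.*

*Proof.* Letting $\theta$ tend to $\theta^*$ along segments gives the inequality in (H1.1). Put $d_n=\theta_n-\theta^*$ and $U_{n+1}=U(\theta_n,Z_{n+1})$. Then

$$|\hat\theta_{n+1}-\theta^*|^2\le|d_n|^2-2\gamma_{n+1}\langle d_n,u(\theta_n)\rangle+\zeta_{n+1}, \tag{21}$$

where $\zeta_{n+1}=-2\gamma_{n+1}\langle d_n,U_{n+1}-u(\theta_n)\rangle+\gamma_{n+1}^2|U_{n+1}|^2$. Almost surely, $\sum\zeta_{n+1}\mathbf 1_{|d_n|\le R}$ converges for every integer $R$.

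Take $R^2\ge|d_0|^2+1$, and suppose that there are infinitely many truncations. Choose one so late that all later partial sums of this series are at most $1$, and that the current compact set contains the ball of radius $R$ about $\theta^*$. By (21) and induction, the iterates never leave this ball. No further truncation occurs, which is a contradiction.

So the truncations are finite in number, $(\theta_n)$ is bounded, and $\sum\zeta_n$ converges. By (21), $|d_n|$ converges and $\sum\gamma_{n+1}\langle d_n,u(\theta_n)\rangle<\infty$. As $\sum\gamma_n=\infty$, the limit of $|d_n|$ is $0$. □

## 5 Conclusion

Under the local hypotheses of Theorem 1, a convex constraint changes the limiting Ornstein Uhlenbeck process in two ways only. It confines the process to a subspace, and it adds a monotone drift. No additional noise and no memory appear.

The drift is given by the second order geometry when the noise has no component in the collapsed directions. When that component is strong and the dimension is large enough, the limit can be arbitrarily close to any monotone diffusion.

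We have not treated the steps $\gamma/n$, for which the scale changes within a bounded time window. We have not determined the exact set of operators attainable with a given noise either.

## A Equations with a maximal monotone drift

We use the following published results.

**Proposition 2.** *Let $B$ be maximal monotone on $L$, with a domain of nonempty interior.*

1. *([Cépa, 1998].) For every initial value in $\overline{\operatorname{dom}B}$, equation (2) has a unique strong solution. Two solutions satisfy $\langle X-X',dK-dK'\rangle\ge0$.*
2. *([Cépa, 1995]; see also [Pardoux and Răşcanu, 2014], Chapter 4.) Replace $B$ by its Yosida approximation $B^\lambda=(I-(I+\lambda B)^{-1})/\lambda$. For a fixed initial value in $\operatorname{dom}B$, the solutions converge in probability to the solution of (2) as $\lambda\to0$, uniformly on bounded intervals.*

These references test the solution against continuous paths in the graph of $B$. By Riemann sums, this is equivalent to our definition.

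Assume that $\langle Ax,x\rangle\ge\mu|x|^2$. Two solutions with the same noise satisfy

$$|X(t)-X'(t)|\le e^{-\mu t}|X(0)-X'(0)|.$$

So there is at most one stationary law. Fix $a$ and $b\in B(a)$. For the solution started from $a$, Itô's formula bounds $\mathbb E|X(t)-a|^2$ uniformly in $t$. The solutions started from $a$ at time $-T$, with a two-sided Brownian motion, therefore converge in $L^2$ at rate $e^{-\mu T}$. Their limit is a stationary solution. Several equations built in this way on the same Brownian motion have jointly stationary solutions.

Since $|B^\lambda(a)|\le|b|$, this rate is uniform in $\lambda$. Hence the stationary solutions for $B^\lambda$ converge in probability, at each time, to the stationary solution for $B$.

Finally, let $B'$ and $B''$ be Lipschitz and monotone. Differentiating the distance between their stationary solutions gives

$$\mu\,\mathbb E|X'(0)-X''(0)|\le\mathbb E|B'(X'(0))-B''(X'(0))|.$$

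This justifies the smoothing used in the proof of Theorem 3.

## B Freezing the step

*Proof of Lemma 1.* Let $\epsilon(r)$ be the supremum, over $\theta\in H$ with $0<|\theta-\theta^*|\le r$, of

$$\frac{|u(\theta)-u^*-A(\theta-\theta^*)|}{|\theta-\theta^*|}+\|U(\theta,Z)-U(\theta^*,Z)\|_2.$$

It tends to $0$ with $r$. Fix $r\le1$ with $\epsilon(r)\le\mu/2$, and an integer $n_0$. Put $d_k=\theta_k-\theta^*$. Let $\tau$ be the first $k\ge n_0$ at which $|d_k|>r$ or the step leading to $\theta_k$ violates (1), and put $\chi_k=\mathbf 1_{\tau>k}$. By (H1.1), $\mathbb P(\tau<\infty)\to0$ as $n_0\to\infty$. For $k\ge n_0$,

$$\mathbb E\chi_{k+1}|d_{k+1}|^2\le(1-\mu\gamma_{k+1})\,\mathbb E\chi_k|d_k|^2-2\gamma_{k+1}\,\mathbb E\chi_k\langle u^*,d_k\rangle+C\gamma_{k+1}^2. \tag{22}$$

As $\alpha<1$, we have $\gamma_k/\gamma_{k+1}=1+o(\gamma_k)$. So $\limsup\mathbb E\chi_k|\Delta_k|^2\le C/\mu$, with $C$ independent of $r$ and $n_0$.

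Put $h=\gamma_n$ and $e_k=d_k/\sqrt h$. Consider the window of indices $k$ with $-T'\le(k-n)h\le T$. On it, $\rho_k=\gamma_{k+1}/h$ tends to $1$ uniformly. Summing (22) over the window gives

$$\limsup_n\ h\sum_k\mathbb E\chi_kg_h(e_k)\le C_{T,T'}.$$

On $\{\tau>k+1\}$, the points $e_{k+1}$ and $x^h_{k+1}$ are projections on the same convex set $(H-\theta^*)/\sqrt h$. Hence $D_k=e_k-x_k^h$ satisfies

$$|D_{k+1}|\le\big|(I-hA)D_k-\sqrt h\,(\rho_k-1)u^*-hr_k-\sqrt h\,m_{k+1}\big|.$$

Here $m_{k+1}$ is a martingale difference. With $\epsilon_n=C(\epsilon(r)+\max_k|\rho_k-1|)$, we have $|r_k|\le\epsilon_n|e_k|$ and $\mathbb E(|m_{k+1}|^2\mid\mathcal F_k)\le\epsilon_n^2$ on $\{\tau>k\}$.

When the square is expanded, the only delicate term is controlled by

$$\sqrt h\,|\langle u^*,D_k\rangle|\le h\big(g_h(e_k)+g_h(x_k^h)\big).$$

With (8) and the bounds above, we get

$$\chi_{k+1}|D_{k+1}|^2\le(1-\mu h)\chi_k|D_k|^2-2\sqrt h\,\chi_k\langle D_k,m_{k+1}\rangle+R_{k+1},$$

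where $R_k\ge0$ and $\limsup_n\sum_k\mathbb ER_k\le C_{T,T'}\epsilon(r)$. The sum of the variances of the martingale terms has upper limit at most $C_{T,T'}\epsilon(r)^2$.

We first take expectations and iterate from the beginning of the window to $n$. We then sum from $n$ onwards and use Doob's inequality. This gives

$$\limsup_n\ \mathbb E\max_{n\le k\le n+T/h}\chi_k|D_k|^2\le Ce^{-\mu T'}+C_{T,T'}\,\epsilon(r).$$

Let successively $n_0\to\infty$, $r\to0$ and $T'\to\infty$. Then $\max_k|D_k|\to0$ in probability. Finally $\Delta_k=(1+o(1))e_k$ uniformly on the window, and $\max_k|x^h_k|$ is bounded in probability by Section 2.2.2. □
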